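# Second-Order Acceleration without Hessian Variance: The Oracle Complexity of Smooth Convex Expected Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated stochastic second-order methods are analyzed under a bound on the variance of the Hessian estimates, and their rates contain a corresponding term. We show that neither is needed when the objective is an expectation of convex losses with $L$-Lipschitz Hessians. If the gradient variance is at most $\sigma^2$ and a sample may be queried more than once, then

$$O\Big(\frac{\sigma^2D^2}{\varepsilon^2}+\Big(\frac{LD^3}{\varepsilon}\Big)^{2/7}+\log\log\Big(4+\frac{GD}{\varepsilon}\Big)\Big)$$

oracle calls give an $\varepsilon$-solution with probability at least $3/4$. Here $D$ bounds the diameter of the constraint set and $G$ bounds the gradient of the objective. The method uses $\varepsilon$, $D$ and a budget, but not $\sigma$, $L$ or $G$. For $\varepsilon\le\sigma D/16$ and $G\ge\sigma+LD^2$, we prove a matching lower bound for randomized algorithms in high dimension. Both bounds extend to oracles of every higher order. With only one query per sample, the upper bound persists up to logarithmic factors that do not depend on the dimension.

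## 1. Introduction

In smooth first-order convex optimization, the cost of noise and the cost of optimization add. Lan's method [16] attains the optimal rate $O(\sigma/\sqrt T+1/T^2)$, and the only thing it asks of the noise is that the gradients have variance at most $\sigma^2$. Exact Hessians improve the deterministic term to $T^{-7/2}$ [18, 15, 7], which is also optimal [5].

Antonakopoulos, Kavis and Cevher [4] asked whether second-order acceleration survives stochastic feedback. They assumed a second variance bound, $\mathbb E\|H-\nabla^2f(x)\|^2\le\sigma_H^2$ in operator norm, and obtained the rate $O(\sigma/\sqrt T+\sigma_H/T^{3/2}+L/T^3)$ for their Extra-Newton method. Later work kept this assumption and improved the exponents. Agafonov et al. [1] reduced the middle term to $\sigma_H/T^2$. Chen et al. [10] reached $T^{-7/2}$ with exact gradients and inexact Hessians. Most recently, Agafonov et al. [2] proved the rate

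$$O\Big(\frac{\sigma D}{\sqrt T}+\frac{\sigma_HD^2}{T^2}+\frac{LD^3}{T^{7/2}}\Big),\tag{1.1}$$

which matches the lower bound of [1] term by term.

That lower bound uses a Hessian oracle unrelated to the gradient oracle: it returns a fixed multiple of the identity. In learning problems, including the experiments of [4, 1, 2], both estimates are derivatives of a sampled loss. For such problems (1.1) can be arbitrarily loose. On the unit ball of $\mathbb R^d$, add to a fixed function the random term $\frac12\sigma\sqrt d\,x_i^2$, with $i$ uniform in $\{1,\dots,d\}$. The gradient variance is at most $\sigma^2$ and $L$ is unchanged, but $\sigma_H=\sigma\sqrt d\,(1-1/d)$. Finite-sum methods [22, 24] avoid $\sigma_H$, but their complexity grows with the number of components. This leaves the following question.

> *For an expectation of smooth convex losses, does bounded gradient variance alone allow optimal second-order acceleration?*

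A heuristic suggests that it might. A difference of gradients at distance $r$ approximates a Hessian-vector product with error about $\sigma/r+Lr$. So the Hessian noise along a fixed direction should be about $\sqrt{\sigma L}$. With this value in place of $\sigma_H$, the middle term of (1.1) is exactly the geometric mean of the other two. However, a Newton step does not follow a fixed direction. It is longest where its own sample underestimates the curvature, and the objective at its endpoint can be arbitrarily large. Matrix concentration controls this effect only at a price that grows with the dimension.

**Our contributions.** We answer the question affirmatively, up to an unavoidable doubly exponentially small remainder.

1. For convex losses with Lipschitz $p$-th derivatives, we obtain the rate
$$O_p\Big(\frac{\sigma D}{\sqrt T}+\frac{LD^{p+1}}{T^{(3p+1)/2}}\Big)+GD\,2^{-2^T}$$
with $2T$ samples and $O(T)$ expected oracle calls (Theorem 3.2). No variance bound is placed on derivatives of order two or more.
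2. For $p\ge2$, $\varepsilon\le\sigma D/16$ and $G\ge\sigma+LD^p$, the resulting complexity is optimal up to a factor depending only on $p$, if the dimension is unrestricted (Theorem 4.1). The last term is needed even for quadratic losses.
3. With a fresh sample at every call, as in [4], the complexity is the same up to logarithmic factors (Theorem 3.3). That theorem also covers the general oracle model of [4, 2]. For positive semidefinite Hessian estimates, it replaces $\sigma_H$ by the error along fixed directions.

The proof has three ingredients. (*i*) We measure progress at exact proximal points of the objective, which are never computed and do not depend on the current sample. (*ii*) We approximate these points by trust-region steps whose total number is controlled by the acceleration itself. (*iii*) A final phase with doubly exponentially shrinking step-sizes turns closeness to a good point into a small objective value.

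**Table 1.** Rates for $D=1$. Our rows omit the remainder involving $G$, and $\tilde O$ hides powers of $\log T$.

| Method | Rate | Convex and smooth | Hessian noise bound | Calls per sample |
|---|---|---|---|---|
| Extra-Newton [4] | $\sigma T^{-1/2}+\sigma_HT^{-3/2}+LT^{-3}$ | objective | operator norm | 1 |
| [1] | $\sigma T^{-1/2}+\sigma_HT^{-2}+LT^{-3}$ | objective | operator norm | 1 |
| [2] | $\sigma T^{-1/2}+\sigma_HT^{-2}+LT^{-7/2}$ | objective | operator norm | 1 |
| Theorem 3.2 | $\sigma T^{-1/2}+LT^{-7/2}$ | losses | none | $O(1)$ on average |
| Theorem 3.3(a) | $\tilde O(\sigma T^{-1/2}+LT^{-7/2})$ | losses | none | 1 |
| Theorem 3.3(b) | $\tilde O(\sigma T^{-1/2}+\varsigma T^{-2}+LT^{-7/2})$ | objective | $\varsigma$ in each direction | 1 |

## 2. Problem setup

We consider

$$\text{minimize } f(x)=\mathbb E\,F(x,\xi)\quad\text{subject to } x\in\mathcal X,\tag{Opt}$$

where $\mathcal X\subset\mathbb R^d$ is convex and compact with Euclidean diameter at most $D$. Let $x^*$ be a minimizer and $f^*=f(x^*)$. An *$\varepsilon$-solution* is a point $x\in\mathcal X$ with $f(x)-f^*\le\varepsilon$. Fix an integer $p\ge1$; the second-order case is $p=2$.

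**Assumption 2.1.** On an open convex neighborhood of $\mathcal X$, each $F(\cdot,\xi)$ is convex and $p$ times continuously differentiable, and $\mathbb E|F(x,\xi)|<\infty$.

It follows that $f$ is convex and differentiable, with $\nabla f=\mathbb E\nabla F$. We let $G$ be any bound on $\|\nabla f\|$ over $\mathcal X$.

**Assumption 2.2.** For each $x\in\mathcal X$, $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2.3.** The derivative $\nabla^pF(\cdot,\xi)$ is $L_\xi$-Lipschitz on $\mathcal X$ in operator norm, and $\mathbb EL_\xi^2\le L^2$.

Let $V_\xi(\cdot\,;w)$ be the gradient of the degree-$p$ Taylor polynomial of $F(\cdot,\xi)$ at $w$. For $p=2$ it is $V_\xi(y;w)=\nabla F(w,\xi)+\nabla^2F(w,\xi)(y-w)$. Taylor's theorem gives

$$\|\nabla F(y,\xi)-V_\xi(y;w)\|\le L_\xi\|y-w\|^p\qquad(y,w\in\mathcal X).\tag{2.1}$$

Noise and smoothness enter the analysis only through the error level at radius $r$,

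$$\omega(r)=\sigma+Lr^p.$$

Our complexity bounds are expressed through

$$N(\varepsilon)=\frac{\sigma^2D^2}{\varepsilon^2}+\Big(\frac{LD^{p+1}}{\varepsilon}\Big)^{\frac2{3p+1}}+\log_2\log_2\Big(4+\frac{GD}{\varepsilon}\Big).$$

The symbols $C_p$ and $c_p$ denote positive constants depending only on $p$.

**Oracle feedback structure.** Let $\xi_1,\xi_2,\dots$ be independent samples. A *call* specifies a point $x\in\mathcal X$ and an index $i$, and returns the derivatives of $F(\cdot,\xi_i)$ at $x$ of orders $0$ to $p$. A method uses *fresh samples* if it never repeats an index. We count calls, and not the arithmetic spent on subproblems. Our methods do not use function values.

## 3. Method

Extra-Newton takes a Newton step with one sample and evaluates the gradient at its endpoint with another. Comparing the two produces the product of the Hessian error with a step that depends on that error. This is where the operator norm enters. We avoid the comparison, and we do not try to control the objective at the intermediate iterates.

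### 3.1. Implicit algorithm

For $\eta>0$, define the Moreau envelope

$$f_\eta(x)=\min_{y\in\mathcal X}\Big\{f(y)+\frac{\|y-x\|^2}{2\eta}\Big\}.$$

Write $\bar y=\operatorname{prox}_\eta(x)$ for the minimizer and $\bar v=(x-\bar y)/\eta$. A random pair $(y,v)\in\mathcal X\times\mathbb R^d$ is *$\rho$-accurate at $(x,\eta)$* if

- **(P1)** $\mathbb E\|y-\bar y\|^2\le\eta^2\rho^2$;
- **(P2)** $\mathbb E\|v-\bar v\|^2\le\rho^2$;
- **(P3)** $f(u)\ge f(\bar y)+\langle\mathbb Ev,u-\bar y\rangle-\eta\rho^2$ for all $u\in\mathcal X$.

Nothing is required of $f(y)$. The bias of $v$ may be as large as its noise, provided that its mean is an approximate subgradient at $\bar y$.

Given a horizon $T$ and a tolerance $\theta>0$, set for $1\le t\le T$

$$a_t=\binom{t+p-1}{p},\qquad \tau_t=\frac{p+1}{t+p},\qquad r_t=\frac{\tau_tD}{\sqrt T},\qquad \rho_t=\frac{a_T}{a_t}\,\theta,\qquad \eta_t=\frac{r_t}{\rho_t}.$$

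Let $\gamma=D/(4\theta a_T\sqrt T)$. For $1\le k\le T$, set

$$r_{T+k}=r_T,\qquad\rho_{T+k}=\theta,\qquad\eta_{T+k}=2^{-(2^k+k-1)}\eta_T.$$

> **Algorithm 1 (template).** *Input:* $y_0=z_0\in\mathcal X$, $T$, $\theta$, and a subroutine $\mathrm{Prox}$.
>
> 1. For $t=1,\dots,T$:
>    - $x_t=(1-\tau_t)y_{t-1}+\tau_tz_{t-1}$;
>    - $(y_t,v_t)=\mathrm{Prox}(x_t,\eta_t,r_t)$;
>    - $z_t=\Pi_{\mathcal X}(z_{t-1}-\gamma a_tv_t)$.
> 2. For $t=T+1,\dots,2T$: set $x_t=y_{t-1}$, and let $y_t$ be the point returned by $\mathrm{Prox}(x_t,\eta_t,r_t)$.
> 3. Output $y_{2T}$.

Here $\Pi_{\mathcal X}$ is the Euclidean projection. The first phase is an accelerated proximal scheme [18] with a schedule fixed in advance, as in Kovalev and Gasnikov [15]. The radius $r_T\asymp DT^{-3/2}$ is that of ball acceleration [8]. The second phase is a form of iterative localization [11, 12] with a much faster schedule.

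**Theorem 3.1.** *Let $f$ be convex and differentiable with $\|\nabla f\|\le G$ on $\mathcal X$. Suppose that, conditionally on the past, the $t$-th answer of $\mathrm{Prox}$ is $\rho_t$-accurate at $(x_t,\eta_t)$; for $t>T$ only (P1) is required. Then, with $\bar y_t=\operatorname{prox}_{\eta_t}(x_t)$,*

$$\mathbb Ef(y_{2T})-f^*\le\frac{9(p+1)\theta D}{\sqrt T}+GD\,2^{-2^T},\qquad\sum_{t=1}^{2T}\frac{\mathbb E\|x_t-\bar y_t\|^2}{r_t^2}\le35T.$$

The second inequality says that a typical proximal step has length $O(r_t)$. It will pay for the subroutine.

### 3.2. Explicit algorithm

Given $x$ and $\eta$, a *trust-region step* with center $w\in\mathcal X$ and radius $r$ minimizes the sampled Taylor polynomial at $w$, plus $\|\cdot-x\|^2/(2\eta)$, over $\mathcal X\cap B(w,r)$. We need only a first-order stationary point $y$, together with its multipliers:

$$V_\xi(y;w)+\nu+\frac{y-x}{\eta}+\mu(y-w)=0,\qquad\nu\in\mathcal N_{\mathcal X}(y),\quad\mu\ge0,\quad\mu(r-\|y-w\|)=0.\tag{3.1}$$

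Here $\mathcal N_{\mathcal X}$ is the normal cone. The multipliers exist because $w\in\mathcal X$ is interior to the ball. A step costs one call. For $p=2$ its objective is a strongly convex quadratic.

> **Algorithm 2 ($\mathrm{Prox}(x,\eta,r)$ from one sample).** Draw a new sample $\xi$, set $w=x$, and repeat:
>
> 1. Compute $(y,\nu,\mu)$ satisfying (3.1).
> 2. Set $e=\nabla F(y,\xi)-V_\xi(y;w)$.
> 3. If $\mu r\le2\|e\|$, return $y$ and $v=\nabla F(y,\xi)+\nu$.
> 4. Otherwise set $w=\Pi_{\mathcal X}(y-e/\mu)$.

Step 4 is a relative-error extragradient correction [21] applied to a ball-proximal step [14]. Using one sample for both halves of an extragradient step was proposed in [17]. Stochastic proximal steps are known to be stable in distance without smoothness [20], and they were accelerated to the rate $T^{-2}$ in [9]. What we need in addition is (P3), together with a bound on the work.

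**Proposition 3.1.** *Under Assumptions 2.1–2.3, Algorithm 2 returns a $3\omega(r)$-accurate pair. Its expected number of iterations is at most $1+\frac83(\|x-\bar y\|^2+\eta^2\sigma^2)/r^2$.*

Combining this with Theorem 3.1 gives our main upper bound. For a target accuracy $\varepsilon$, put

$$\theta_\varepsilon=\frac{\varepsilon\sqrt T}{180(p+1)D}.$$

**Theorem 3.2.** *Under Assumptions 2.1–2.3, run Algorithm 1 with Algorithm 2 as its subroutine.*

*(a) With $\theta=3\omega(r_T)>0$, the method makes at most $202T$ calls in expectation, and*

$$\mathbb Ef(y_{2T})-f^*\le27(p+1)\Big(\frac{\sigma D}{\sqrt T}+\frac{(p+1)^pLD^{p+1}}{T^{(3p+1)/2}}\Big)+GD\,2^{-2^T}.$$

*(b) Take $\theta=\theta_\varepsilon$ and abort after $2020T$ calls. For every $T\ge C_pN(\varepsilon)$, the method returns an $\varepsilon$-solution with probability at least $4/5$.*

**Remark 3.1.** Version (b) does not use $\sigma$, $L$ or $G$. Running it for $T=1,2,4,\dots$ reaches the range of the guarantee after $O_p(N(\varepsilon))$ calls, although the method does not certify when this has happened.

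**Remark 3.2.** If $\nabla^pF$ is only $\alpha$-Hölder, the proof applies with $\omega(r)=\sigma+Lr^{q-1}$, where $q=p+\alpha$. The same algorithm then satisfies (b) with middle term $(LD^q/\varepsilon)^{2/(3q-2)}$.

### 3.3. Fresh samples

Without a second call on the same sample, the Taylor remainder $e$ cannot be observed, and it biases $v$. We suppress this bias by moving to a nearby proximal problem whose solution can be located very precisely. The same device works for the following oracle, which need not come from a random loss.

**Assumption 3.1.** We have $p=2$, and $f$ is convex with $L$-Lipschitz Hessian and $\|\nabla f\|\le G$ on $\mathcal X$. A call at $w$ uses independent randomness and returns a vector $g$ and a symmetric matrix $H\succeq0$ such that, for every fixed $h$,

$$\mathbb Eg=\nabla f(w),\qquad\mathbb E\|g-\nabla f(w)\|^2\le\sigma^2,\qquad\mathbb E\|(H-\nabla^2f(w))h\|^2\le\varsigma^2\|h\|^2.$$

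Under this assumption we put $V_\xi(y;w)=g+H(y-w)$ and $\omega(r)=\sigma+\varsigma r+Lr^2$. The model of [2] satisfies it with $\varsigma=\sigma_H$. The model of [4] satisfies it with $\varsigma=2\sigma_H$ once the negative eigenvalues of $H$ are set to zero. In the example of Section 1, $\varsigma\le\sigma$ in every dimension.

Set $J=\lceil3\log_2(2T)\rceil$, $W=10(107+J)T$ and $Q=\lceil8\ln(20W)\rceil$. The operation $\mathrm{Med}(w,r;x,\eta)$ performs $Q$ steps (3.1) with fresh samples. Among the $Q$ resulting points, it returns the center of the smallest ball that contains more than half of them. This is the median device of Nemirovski and Yudin [19].

> **Algorithm 3 ($\mathrm{Prox}(x,\eta,r)$ from fresh samples).**
>
> 1. Starting from $w=x$, iterate $w\mapsto w^+=\mathrm{Med}(w,r;x,\eta)$ until $\|w^+-w\|\le7r/8$. Let $y$ be the last $w^+$. In the second phase of Algorithm 1, return $y$ now.
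> 2. Set $c_0=x$, $w_0=y$ and $\kappa_k=2^{-k}\eta$. For $k=1,\dots,J$, set $c_k=(c_{k-1}+w_{k-1})/2$ and $w_k=\mathrm{Med}(w_{k-1},r;c_k,\kappa_k)$.
> 3. With one fresh sample, find $(y',\nu,\mu)$ satisfying (3.1) with $(w,r,x,\eta)$ replaced by $(w_J,2^{-J}r,c_J,\kappa_J)$. Return $y$ and $v=V_\xi(y';w_J)+\nu$.

Step 2 is a version of recursive regularization [3]. Low-bias estimates of Moreau gradients were constructed in [6] for Lipschitz objectives, with a variance that scales with the Lipschitz constant.

**Theorem 3.3.** *Run Algorithm 1 with Algorithm 3 and $\theta=\theta_\varepsilon$, and abort if more than $W$ medians are needed. The method makes $O(T\log^2(2T))$ calls, each on a fresh sample. Suppose that either*

*(a) Assumptions 2.1–2.3 hold and $N=N(\varepsilon)$, or*

*(b) Assumption 3.1 holds and $N=N(\varepsilon)+\sqrt{\varsigma D^2/\varepsilon}$.*

*Then for every $T\ge C_pN\log^2(2N)$, it returns an $\varepsilon$-solution with probability at least $3/4$. In particular, $O_p(N\log^4(2N))$ calls suffice.*

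## 4. Lower bounds

**Theorem 4.1.** *Let $p\ge2$, $0<\varepsilon\le\sigma D/16$ and $G\ge\sigma+LD^p$. Suppose that a randomized algorithm makes at most $n$ calls and returns an $\varepsilon$-solution with probability at least $3/4$, in every dimension and on every instance satisfying Assumptions 2.1–2.3 with these parameters. Then $n\ge c_pN(\varepsilon)$.*

Together with Theorem 3.2(b), this shows that the minimax complexity in this range is $\Theta_p(N(\varepsilon))$.

The first two terms are known lower bounds [19, 5, 13, 25], and we include short proofs for our oracle. The third term is the entire price of leaving the Hessian noise uncontrolled.

**Proposition 4.1.** *Let $n\ge1$ and $\sigma>0$. For every randomized algorithm that observes $n$ sampled losses in full, there is a distribution of convex quadratics on a ball of diameter $D$ with the following properties. Its gradient variance is at most $\sigma^2$, and $\|\nabla f\|\le2^{16^n}\sigma$. With probability at least $1/2$, the algorithm's error exceeds $\sigma D/16$.*

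In this construction, every $n$ samples are constant along some common direction in which the objective is steep. The dimension is at least doubly exponential in $n$.

## 5. Conclusion

For expectations of convex losses with Lipschitz higher derivatives, bounded gradient variance is enough for optimal acceleration. When samples can be reused, the complexity is the statistical cost plus the noiseless cost, with an additive $\log\log$ term that cannot be removed in general.

Two questions remain open here. We do not know whether the logarithmic factors for fresh samples are necessary. Also, our adaptive version takes the target accuracy as input, whereas Extra-Newton needs no such input.

## References

[1] A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher, M. Takáč. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. ICLR, 2024.

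[2] A. Agafonov, A. Ashabokov, D. Kamzolov, A. D'yakonov, A. Gasnikov, M. Takáč. Matching the lower bounds: stochastic contracting cubic Newton and its optimal acceleration. arXiv:2610.11693, 2026.

[3] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[4] K. Antonakopoulos, A. Kavis, V. Cevher. Extra-Newton: a first approach to noise-adaptive accelerated second-order methods. NeurIPS, 2022.

[5] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program. 178, 2019.

[6] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

[7] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro-Svaiter acceleration. NeurIPS, 2022.

[8] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

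[9] K. Chadha, G. Cheng, J. Duchi. Accelerated, optimal and parallel: some results on model-based stochastic optimization. ICML, 2022.

[10] L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.

[11] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.

[12] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[13] A. Garg, R. Kothari, P. Netrapalli, S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. NeurIPS, 2021.

[14] K. Gruntkowska, H. Li, A. Rane, P. Richtárik. The ball-proximal (="broximal") point method. Preprint, 2025.

[15] D. Kovalev, A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.

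[16] G. Lan. An optimal method for stochastic composite optimization. Math. Program. 133, 2012.

[17] K. Mishchenko, D. Kovalev, E. Shulgin, P. Richtárik, Y. Malitsky. Revisiting stochastic extragradient. AISTATS, 2020.

[18] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23, 2013.

[19] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[20] P. Richtárik, A. Sadiev, Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.

[21] M. Solodov, B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7, 1999.

[22] A. Tsedenov, D. Kovalev. An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity. arXiv:2610.10495, 2026.

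[23] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[24] X. Zhang, L. Chen, Z. Li, J. Zhang. Near-optimal second-order convex finite-sum optimization under individual smoothness. arXiv:2610.42040, 2026.

[25] Y. Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

---

# Appendix

## A. Preface

Appendix B collects elementary facts. Appendices C, D and E prove the three upper bounds in order, and Appendix F proves the lower bounds. Non-unique choices in the algorithms are made by fixed measurable rules.

## B. Notation and elementary facts

For a random vector $Z$, write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. For a differentiable convex function $\phi$ and $y\in\mathcal X$, write $\partial\phi(y)=\nabla\phi(y)+\mathcal N_{\mathcal X}(y)$. In particular, $\bar v\in\partial f(\bar y)$. The envelope $f_\eta$ is convex, is nonincreasing in $\eta$, and satisfies $f_\eta(x^*)=f^*$.

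Let $v\in\partial\phi(y)$ and $v'\in\partial\phi(y')$. Since $\langle v-v',y-y'\rangle\ge0$,

$$\|y-y'\|^2+\eta^2\|v-v'\|^2\le\|(y+\eta v)-(y'+\eta v')\|^2.\tag{B.1}$$

Adding $\phi(u)\ge\phi(y)+\langle v,u-y\rangle$ and $\phi(y)\ge\phi(y')+\langle v',y-y'\rangle$ gives

$$\phi(u)\ge\phi(y')+\langle v,u-y'\rangle-\langle v-v',y-y'\rangle\qquad(u\in\mathcal X).\tag{B.2}$$

The value $\phi(y)$ does not appear in (B.2). This will let us take expectations when $y$ depends on the sample.

Let $A_t=\sum_{s\le t}a_s=\binom{t+p}{p+1}$. Then $A_0=0$ and $\tau_t=a_t/A_t$. For $t\le T$ we also have $\eta_t=4\gamma a_t\tau_t$. The sequence

$$a_t\tau_t^p=\frac{(p+1)^p}{p!}\prod_{i=0}^{p-1}\frac{t+i}{t+p}$$

is increasing. Since $\tau_t$ decreases, $a_t\tau_t^s$ is increasing for every $s\in[0,p]$. Hence $\eta_t$ and $a_t\omega(r_t)$ are nondecreasing for $t\le T$, for each version of $\omega$ used in the paper. It follows that, for any $c>0$,

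$$\theta\ge c\,\omega(r_T)\quad\Longrightarrow\quad\rho_t\ge c\,\omega(r_t)\ \text{ for all }t\le2T.\tag{B.3}$$

Finally, $DT^{-3/2}\le r_t\le D$ for all $t$. Also $\eta_t\rho_t\le r_t$, with equality for $t\le T$.

## C. The implicit algorithm (Theorem 3.1)

**One step.** Let $(y,v)$ be $\rho$-accurate at $(x,\eta)$, put $m=\mathbb Ev$, and fix $u\in\mathcal X$. Insert the affine minorant (P3) into the definition of $f_\eta(u)$ and minimize over $\mathbb R^d$. Using $\bar y=x-\eta\bar v$, we get

$$\begin{aligned}f_\eta(u)&\ge f(\bar y)+\langle m,u-\bar y\rangle-\tfrac\eta2\|m\|^2-\eta\rho^2\\&=f(\bar y)+\langle m,u-x\rangle+\tfrac\eta2\|\bar v\|^2-\tfrac\eta2\|m-\bar v\|^2-\eta\rho^2.\end{aligned}$$

By (P2), $\|m-\bar v\|\le\rho$. Therefore

$$f(\bar y)+\tfrac\eta2\rho^2\le f_\eta(u)+\langle\mathbb Ev,x-u\rangle-\tfrac\eta2\|\bar v\|^2+2\eta\rho^2.\tag{C.1}$$

**First phase.** Define

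$$\Delta_t=\mathbb Ef(\bar y_t)-f^*+\tfrac12\eta_t\rho_t^2\ge0,\qquad\ell_t=\|x_t-\bar y_t\|/r_t.$$

Using $\bar y_t$ as a candidate in the definition of $f_{\eta_t}(y_t)$, (P1) gives $\mathbb Ef_{\eta_t}(y_t)-f^*\le\Delta_t$.

Apply (C.1) conditionally on the past, with $u=(1-\tau_t)y_{t-1}+\tau_tx^*$. By convexity and $\eta_t\ge\eta_{t-1}$,

$$\mathbb Ef_{\eta_t}(u)-f^*\le(1-\tau_t)\Delta_{t-1},$$

where the right side is zero for $t=1$. Also $x_t-u=\tau_t(z_{t-1}-x^*)$ and $A_t\eta_t=4\gamma a_t^2$. Multiplying by $A_t$ yields

$$A_t\Delta_t\le A_{t-1}\Delta_{t-1}+a_t\mathbb E\langle v_t,z_{t-1}-x^*\rangle-2\gamma a_t^2\mathbb E\|\bar v_t\|^2+8\gamma a_t^2\rho_t^2.$$

The projection is nonexpansive, and $\mathbb E\|v_t\|^2\le2\mathbb E\|\bar v_t\|^2+2\rho_t^2$. Hence

$$a_t\mathbb E\langle v_t,z_{t-1}-x^*\rangle\le\frac{\mathbb E\|z_{t-1}-x^*\|^2-\mathbb E\|z_t-x^*\|^2}{2\gamma}+\gamma a_t^2\big(\mathbb E\|\bar v_t\|^2+\rho_t^2\big).$$

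Now sum over $t\le T$. Since $a_t\rho_t=a_T\theta$, $a_t\|\bar v_t\|=a_T\theta\ell_t$ and $D^2=16\gamma^2a_T^2\theta^2T$,

$$A_T\Delta_T+\gamma a_T^2\theta^2\sum_{t\le T}\mathbb E\ell_t^2\le\frac{D^2}{2\gamma}+9\gamma a_T^2\theta^2T=17\gamma a_T^2\theta^2T.$$

Thus $\sum_{t\le T}\mathbb E\ell_t^2\le17T$ and $\Delta_T\le\frac{17}4Tr_T\theta$.

**Second phase.** For $t>T$, comparing $\bar y_t$ with $\bar y_{t-1}$ in the proximal problem at $x_t=y_{t-1}$ gives

$$f(\bar y_t)+\frac{\|x_t-\bar y_t\|^2}{2\eta_t}\le f(\bar y_{t-1})+\frac{\|y_{t-1}-\bar y_{t-1}\|^2}{2\eta_t}.$$

For $t=T+k+1$ with $k\ge0$, (P1) bounds the expectation of the last term by

$$\frac{\theta^2\eta_{T+k}^2}{2\eta_{T+k+1}}=2^{1-k}r_T\theta.$$

The second term on the left is at least $\ell_t^2r_T\theta/2$, because $\eta_t\le\eta_T=r_T/\theta$. Summing,

$$\mathbb Ef(\bar y_{2T})-f^*+\frac{r_T\theta}2\sum_{t>T}\mathbb E\ell_t^2\le\Delta_T+4r_T\theta\le9Tr_T\theta.$$

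So $\sum_{t>T}\mathbb E\ell_t^2\le18T$, which proves the second claim. The first follows from $Tr_T\le(p+1)D/\sqrt T$ and

$$\mathbb Ef(y_{2T})-\mathbb Ef(\bar y_{2T})\le G\eta_{2T}\theta\le GD\,2^{-2^T}.\qquad\blacksquare$$

## D. The explicit algorithm (Proposition 3.1 and Theorem 3.2)

**Proof of Proposition 3.1.** Write $F=F(\cdot,\xi)$ and $\zeta=\nabla F(\bar y)-\nabla f(\bar y)$. The point $\bar y$ does not depend on $\xi$, so $\|\zeta\|_{L^2}\le\sigma$. Moreover,

$$\bar v+\zeta\in\partial F(\bar y),\qquad\bar y+\eta(\bar v+\zeta)=x+\eta\zeta.\tag{D.1}$$

Let $P$ minimize $\Psi=F+\|\cdot-x\|^2/(2\eta)$ over $\mathcal X$. Then $(x-P)/\eta\in\partial F(P)$, so (B.1) and (D.1) give $\|P-\bar y\|\le\eta\|\zeta\|$.

*Number of iterations.* In any iteration, (3.1) shows that

$$h:=\nabla F(y)+\nu+\frac{y-x}\eta=e+\mu(w-y).$$

Since $h\in\partial\Psi(y)$ and $0\in\partial\Psi(P)$, we have $\langle h,y-P\rangle\ge0$.

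If the iteration does not return, then $\mu>0$, $\|y-w\|=r$ and $\|e\|/\mu<r/2$. The point $w'=y-e/\mu=w-h/\mu$ therefore satisfies

$$\|w'-P\|^2-\|w-P\|^2=\|w'-y\|^2-\|w-y\|^2-\tfrac2\mu\langle h,y-P\rangle\le-\tfrac34r^2.$$

Projecting $w'$ onto $\mathcal X$ does not increase its distance to $P$. So there are at most $1+\frac43\|x-P\|^2/r^2$ iterations. The stated bound follows from $\mathbb E\|x-P\|^2\le2\|x-\bar y\|^2+2\eta^2\sigma^2$.

*Accuracy.* At termination, $\|h\|\le\|e\|+\mu r\le3\|e\|\le3L_\xi r^p$ by (2.1). Also $v\in\partial F(y)$ and $y+\eta v=x+\eta h$. By (B.1) and (D.1),

$$\|y-\bar y\|\le\eta\|h-\zeta\|,\qquad\|v-\bar v-\zeta\|\le\|h-\zeta\|.$$

Since $\|h-\zeta\|_{L^2}\le\sigma+3Lr^p$ and $2\sigma+3Lr^p\le3\omega(r)$, this gives (P1) and (P2).

For fixed $u\in\mathcal X$, (B.2) gives

$$F(u)\ge F(\bar y)+\langle v,u-\bar y\rangle-\eta\|h-\zeta\|^2.$$

Neither $u$ nor $\bar y$ depends on $\xi$. Taking expectations therefore gives (P3). $\blacksquare$

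**Proof of Theorem 3.2.** Suppose that $\theta\ge3\omega(r_T)$. By (B.3) and Proposition 3.1, Theorem 3.1 applies. Since $\eta_t\sigma\le\eta_t\rho_t\le r_t$, the expected total number of inner iterations is at most

$$\tfrac{11}3\cdot2T+\tfrac83\cdot35T\le101T.$$

Each iteration makes two calls. Part (a) now follows from $r_T\le(p+1)DT^{-3/2}$.

For (b), the condition $T\ge C_pN(\varepsilon)$ ensures both $\theta_\varepsilon\ge3\omega(r_T)$ and $GD\,2^{-2^T}\le\varepsilon/20$. Without the abort rule, the expected error is then at most $\varepsilon/10$. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/10$, and the number of calls exceeds $2020T$ with probability at most $1/10$. $\blacksquare$

## E. Fresh samples (Theorem 3.3)

The condition on $T$ ensures that $\theta_\varepsilon\ge96J\omega(r_T)$ and $GD\,2^{-2^T}\le\varepsilon/20$. Consider one use of Algorithm 3, drop the index $t$, and put $\omega=\omega(r)$ and $\chi=6\eta\omega$. By (B.3) and $\eta\rho\le r$,

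$$\rho\ge96J\omega,\qquad\chi\le\eta\rho/16\le r/16.$$

**Step 1: stability of a trust-region step.** Let $\hat y$ minimize $f+\|\cdot-x\|^2/(2\eta)$ over $\mathcal X\cap B(w,r)$. It satisfies (3.1) with $\nabla f(\hat y)$ in place of $V_\xi$, for some multipliers $\hat\nu,\hat\mu$. Let $(y,\nu,\mu)$ be a sampled step and put $\delta=y-\hat y$. Define $b$ as follows.

- In case (a), $b=e-\zeta$, where $e=\nabla F(y,\xi)-V_\xi(y;w)$ and $\zeta=\nabla F(\hat y,\xi)-\nabla f(\hat y)$.
- In case (b), $b=\nabla f(\hat y)-V_\xi(\hat y;w)$.

In both cases $\|b\|_{L^2}\le\omega$, because $\hat y$ does not depend on the sample.

Subtract the two optimality conditions and take the inner product with $\delta$. The normal cone is monotone, and so is $\nabla F(\cdot,\xi)$ in case (a) and $V_\xi(\cdot\,;w)$ in case (b). Hence

$$\frac{\|\delta\|^2}\eta+\mu\langle y-w,\delta\rangle+\hat\mu\langle w-\hat y,\delta\rangle\le\|b\|\|\delta\|.\tag{E.1}$$

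We have

$$2\langle y-w,\delta\rangle=\|\delta\|^2+\|y-w\|^2-\|\hat y-w\|^2,\tag{E.2}$$

which is at least $\|\delta\|^2$ when $\mu>0$. Symmetrically, $2\langle w-\hat y,\delta\rangle\ge\|\delta\|^2$ when $\hat\mu>0$. Thus

$$\|\delta\|_{L^2}\le s:=\frac{\eta\omega}{1+\eta\hat\mu/2}.$$

By the Markov and Hoeffding inequalities, with probability at least $1-e^{-Q/8}$ more than half of $Q$ independent steps lie within $2s$ of $\hat y$. On this event, the ball selected by $\mathrm{Med}$ has radius at most $4s$ and contains one of these points. Therefore

$$\|\mathrm{Med}(w,r;x,\eta)-\hat y\|\le\frac{6\eta\omega}{1+\eta\hat\mu/2}.\tag{E.3}$$

This argument holds for any proximal center and step-size.

Define the *ideal run* by replacing every median that violates (E.3) with the corresponding $\hat y$, and by ignoring the abort rule. Steps 2–5 concern the ideal run.

**Step 2: locating the proximal point.** Let $\Phi=f+\|\cdot-x\|^2/(2\eta)$. Since $\hat\mu(w-\hat y)\in\partial\Phi(\hat y)$ and $0\in\partial\Phi(\bar y)$, strong convexity gives

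$$\hat\mu\langle w-\hat y,\hat y-\bar y\rangle\ge\|\hat y-\bar y\|^2/\eta.$$

Hence $\|\hat y-\bar y\|\le\eta\hat\mu r$ and $\|\hat y-\bar y\|^2\le\|w-\bar y\|^2-\|w-\hat y\|^2$. Combining these with (E.3),

$$\|w^+-\bar y\|^2\le\|w-\bar y\|^2-\|w-\hat y\|^2+4r\chi+\chi^2.$$

If the loop continues, then $\|w-\hat y\|\ge13r/16$. The squared distance to $\bar y$ then falls by at least $(169-65)r^2/256\ge r^2/3$. So the loop uses at most $1+3\|x-\bar y\|^2/r^2$ medians.

When the loop stops, $\|\hat y-w\|\le15r/16$. Thus $\hat\mu=0$ and $\hat y=\bar y$. The returned point satisfies $\|y-\bar y\|\le\chi$, which gives (P1).

**Step 3: shrinking the step-size.** Let $\bar y^k=\operatorname{prox}_{\kappa_k}(c_k)$ and $\bar v^k=(c_k-\bar y^k)/\kappa_k$. We claim that $\|w_k-\bar y^k\|\le2^{-k}\chi$. The case $k=0$ is Step 2. For $k\ge1$,

$$(\bar y^k+\kappa_k\bar v^k)-(\bar y^{k-1}+\kappa_k\bar v^{k-1})=\tfrac12(w_{k-1}-\bar y^{k-1}).$$

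By (B.1) and induction,

$$\|\bar y^k-\bar y^{k-1}\|\le2^{-k}\chi,\qquad\|\bar v^k-\bar v^{k-1}\|\le6\omega.$$

So $\bar y^k$ is interior to $B(w_{k-1},r)$, and (E.3) gives $\|w_k-\bar y^k\|\le6\kappa_k\omega=2^{-k}\chi$, as claimed. Summing the increments,

$$\|\bar y^J-\bar y\|\le\chi,\qquad\|\bar v^J-\bar v\|\le6J\omega.\tag{E.4}$$

**Step 4: property (P2).** Condition on everything before the last sample, and put $r'=2^{-J}r$. Since $\|w_J-\bar y^J\|\le r'/16$, the last step has $\hat y=\bar y^J$ and $\hat\mu=0$. Let $\delta=y'-\bar y^J$.

If $\mu>0$, then $\delta\ne0$, and (E.2) gives

$$2\langle y'-w_J,\delta\rangle\ge\|\delta\|^2+r'^2/4\ge r'\|\delta\|.$$

Whether or not $\mu>0$, (E.1) therefore implies $\|\delta\|/\kappa_J+\mu r'/2\le\|b\|$. By (3.1), $v-\bar v^J=-\delta/\kappa_J-\mu(y'-w_J)$. Thus

$$\|\delta\|\le\kappa_J\|b\|,\qquad\|v-\bar v^J\|\le2\|b\|.\tag{E.5}$$

With (E.4), this gives $\|v-\bar v\|_{L^2}\le(6J+2)\omega\le\rho$.

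**Step 5: property (P3).** Keep the same conditioning, and note that $2^J\ge8T^3\ge2(D/r)^2$. We first show that

$$f(u)\ge f(\bar y^J)+\langle\mathbb Ev,u-\bar y^J\rangle-r\omega-3\eta\omega^2\qquad(u\in\mathcal X).\tag{E.6}$$

*Case (a).* We have $v+e\in\partial F(y')$ and $\bar v^J+\zeta\in\partial F(\bar y^J)$. By (B.2) and (E.5),

$$F(u)\ge F(\bar y^J)+\langle v,u-\bar y^J\rangle-D\|e\|-3\kappa_J\|b\|^2.$$

Taking expectations gives (E.6), since $D\,\mathbb E\|e\|\le DLr'^p\le2^{-J}D\omega\le r\omega$.

*Case (b).* Let $\phi$ be the convex quadratic with gradient $V_\xi(\cdot\,;w_J)$. Then $v\in\partial\phi(y')$ and $\bar v^J-b\in\partial\phi(\bar y^J)$. Put $\lambda=2^{-J}$ and $u'=\bar y^J+\lambda(u-\bar y^J)$. By (B.2) and (E.5),

$$\mathbb E[\phi(u')-\phi(\bar y^J)]\ge\lambda\langle\mathbb Ev,u-\bar y^J\rangle-3\lambda\eta\omega^2.$$

The segment from $\bar y^J$ to $u'$ lies within distance $2\lambda D\le r^2/D$ of $w_J$. At distance $l\le r$ from $w_J$, unbiasedness of $g$ gives

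$$\|\mathbb E\nabla\phi-\nabla f\|\le\varsigma l+Ll^2\le l\omega/r.$$

So this difference is at most $r\omega/D$ on the segment. Integrating along it and using convexity of $f$,

$$\mathbb E[\phi(u')-\phi(\bar y^J)]\le\lambda\big(f(u)-f(\bar y^J)\big)+\lambda r\omega.$$

Comparing the two bounds and dividing by $\lambda$ gives (E.6).

In both cases, combine (E.6) with $f(\bar y^J)\ge f(\bar y)+\langle\bar v,\bar y^J-\bar y\rangle$. Since $\|\mathbb Ev-\bar v\|\,\|\bar y^J-\bar y\|\le\rho\chi$,

$$f(u)\ge f(\bar y)+\langle\mathbb Ev,u-\bar y\rangle-(\rho\chi+r\omega+3\eta\omega^2).$$

In the first phase $r=\eta\rho$, so the last bracket is at most $10\eta\rho\omega\le\eta\rho^2$. Averaging over the conditioning preserves (P2) and (P3).

**Step 6: conclusion.** Theorem 3.1 applies to the ideal run. Its expected error is at most $\varepsilon/10$, and its expected number of medians is at most $2T+105T+JT=W/10$. So, with probability at least $4/5$, it returns an $\varepsilon$-solution using at most $W$ medians.

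The probability that one of its first $W$ medians was replaced is at most $We^{-Q/8}\le1/20$. If none was replaced and at most $W$ were used, the actual run is identical. The actual run therefore succeeds with probability at least $3/4$. It always makes at most $WQ+T$ calls. $\blacksquare$

## F. Lower bounds (Proposition 4.1 and Theorem 4.1)

**Proof of Proposition 4.1.** By rescaling, we may take $\mathcal X$ to be the unit ball and $\sigma=1$. We must then force an error greater than $1/8$.

*Construction.* Put $B_0=1$ and $\beta_0=1/5$. For $k=1,\dots,n$, put

$$B_k=B_{k-1}\beta_{k-1},\qquad M_k=\frac{32\cdot4^n}{B_k^2},\qquad\beta_k=\frac1{5M_k}.$$

Then $5M_1\le2^{12+2n}$ and $5M_{k+1}=(5M_k)^3$. Hence $5M_n\le2^{16^n}$.

Fix an integer $m\ge25nM_n^2$, and let $\mathcal S$ be the family of subsets of $\{1,\dots,m\}$ of size at most $n+1$. Let $U:\mathbb R^{\mathcal S}\to\mathbb R^d$ be a linear isometry with columns $u_S$, and write $x_S=\langle u_S,x\rangle$. For $j$ uniform in $\{1,\dots,m\}$, define the convex quadratic

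$$F(x,j)=-\big(x_\emptyset+\beta_0x_{\{j\}}\big)+\frac12\sum_{S\not\ni j}M_{|S|}\big(x_S+\beta_{|S|}x_{S\cup\{j\}}\big)^2.$$

Here and in the next paragraph, sums run over sets with $1\le|S|\le n$.

*Variance.* Let $g_0=-u_\emptyset+\sum_SM_{|S|}x_Su_S$, which does not depend on $j$. Then $\nabla F(x,j)-g_0$ equals

$$-\tfrac15u_{\{j\}}-\sum_{S\ni j}M_{|S|}x_Su_S+\tfrac15\sum_{S\not\ni j}x_{S\cup\{j\}}u_S+\tfrac15\sum_{S\not\ni j}\big(x_S+\beta_{|S|}x_{S\cup\{j\}}\big)u_{S\cup\{j\}}.$$

For $\|x\|\le1$, the four terms have $L^2$ norms at most $1/5$, $M_n\sqrt{n/m}\le1/5$, $1/5$ and $2/5$. So the variance is at most $1$, and $\|\nabla f\|\le M_n+2\le2^{16^n}$.

*Near-optimal points.* We have $f^*\le f(u_\emptyset)=-1$. For $1\le|S|\le n$, the inequality $(a+b)^2\ge a^2/2-b^2$ and $m\ge2n$ give

$$\frac1m\sum_{j\notin S}\big(x_S+\beta_{|S|}x_{S\cup\{j\}}\big)^2\ge\frac{x_S^2}4-\frac{\beta_{|S|}^2}m.$$

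Also $|\mathbb E_j\,\beta_0x_{\{j\}}|\le\beta_0/\sqrt m\le1/25$. Keeping only the quadratic terms of one set $S$, we get

$$f(x)\ge-x_\emptyset+\tfrac18M_{|S|}x_S^2-\tfrac18.$$

Consequently, every $x\in\mathcal X$ with $f(x)-f^*\le1/8$ satisfies

$$x_\emptyset\ge\frac34,\qquad|x_S|\le\sqrt{2/M_{|S|}}=\frac{B_{|S|}}{4\cdot2^n}\quad(1\le|S|\le n).\tag{F.1}$$

*A direction that the samples miss.* Let $I$ be the set of sampled indices, so $|I|\le n$. Define

$$q=\sum_{S\subseteq I}\frac{(-1)^{|S|}}{B_{|S|}}\,u_S.$$

Any point satisfying (F.1) has $\langle q,x\rangle\ge1/2$.

On the other hand, $q$ is orthogonal to $u_S+\beta_{|S|}u_{S\cup\{j\}}$ whenever $j\in I$, $j\notin S$ and $|S|\le n$. If $S\subseteq I$, the two contributions cancel because $B_{k+1}=B_k\beta_k$. Otherwise both vanish. Writing $q=Uq_0$, the sampled losses therefore depend on $U$ only through its restriction to $q_0^\perp$.

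Now choose $U$ uniformly at random. Condition on the sampled indices, on this restriction, and on the algorithm's internal randomness. The output $\hat x$ is then fixed, while $q$ is uniform on a sphere of radius $\|q_0\|$ in a subspace of dimension $d-|\mathcal S|+1$. Hence

$$\mathbb E\langle q,\hat x\rangle^2\le\frac{2^nB_n^{-2}}{d-|\mathcal S|+1}.$$

For large $d$, we have $\langle q,\hat x\rangle<1/2$ with probability at least $1/2$. On this event the error exceeds $1/8$. By averaging, the same holds for some fixed $U$. $\blacksquare$

**Proof of Theorem 4.1.** Let $\mathcal X$ be the centered ball of radius $R=D/2$. An algorithm with $n$ calls accesses at most $n$ samples.

*The statistical term.* In dimension one, let $F(x,\xi)=\xi x$, where $\xi$ is Gaussian with variance $\sigma^2$ and mean $\pm m$, with $m=2\varepsilon/R\le G$. An $\varepsilon$-solution determines the sign of the mean. By Pinsker's inequality, the two laws of $n$ samples are at total variation distance at most $m\sqrt n/\sigma$. Success with probability $3/4$ requires this distance to be at least $1/2$. Thus

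$$n\ge\frac{\sigma^2D^2}{64\varepsilon^2}\ge4.\tag{F.2}$$

*The deterministic term.* We use the chain of [5], flattened and randomly rotated as in [23]. Put $k=n+1$, $a=R/\sqrt k$, $\delta=a/(4k)$ and $\psi(s)=\max\{|s|-\delta,0\}^{p+1}$. For uniformly random orthonormal vectors $u_1,\dots,u_k$, write $x_{(0)}=a$ and $x_{(i)}=\langle u_i,x\rangle$. Let every sample equal

$$f(x)=\Lambda\sum_{i=1}^k\psi\big(x_{(i-1)}-x_{(i)}\big),\qquad\Lambda=\frac{L}{2^{p+1}(p+1)!}.$$

The function $\psi^{(p)}$ is $(p+1)!$-Lipschitz and the difference operator has norm at most $2$. So $\nabla^pf$ is $L$-Lipschitz. At the point $a\sum_iu_i\in\mathcal X$, the function and its derivatives up to order $p$ vanish. Hence $f^*=0$ and $\|\nabla f\|\le LD^p\le G$.

Consider a simulated run in which call $j$ is answered using only the first $j$ terms of the sum. Treat the output as query number $k$. In this run, query $j$ depends only on $u_1,\dots,u_{j-1}$ and the internal randomness. Its squared inner product with $u_i$, for $i\ge j$, therefore has mean at most $R^2/(d-k)$.

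For large $d$, all these inner products are at most $\delta/2$ in absolute value with probability at least $1/2$. On this event the omitted terms vanish to order $p$ at every query, so the real and simulated runs agree. The output then has $|\hat x_{(k)}|\le\delta/2$, and Jensen's inequality gives

$$f(\hat x)\ge\Lambda k\Big(\frac{a-\delta/2}k-\delta\Big)^{p+1}\ge\Lambda k\Big(\frac a{2k}\Big)^{p+1}=c_p\frac{LD^{p+1}}{k^{(3p+1)/2}}.$$

Success with probability $3/4$ requires this quantity to be at most $\varepsilon$. Hence $n\ge c_p(LD^{p+1}/\varepsilon)^{2/(3p+1)}$.

*The last term.* Quadratic losses satisfy Assumption 2.3 for $p\ge2$, and $\varepsilon\le\sigma D/16$. So Proposition 4.1 forces $G<2^{16^n}\sigma$. With (F.2), this gives $GD/\varepsilon\le8\sqrt n\,2^{16^n}$, and hence

$$\log_2\log_2(4+GD/\varepsilon)\le4n+1.$$

Each of the three terms of $N(\varepsilon)$ is therefore at most $C_pn$. $\blacksquare$
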